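# Convex Interpolants with Minimal Curvature and Arbitrarily High Order of Convergence away from Shocks in One Dimension

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper studies what happens when convex interpolation with minimal curvature is applied many times in succession. Fix an integer $m\ge2$ and a number $K>0$. For a 1-periodic function $w$ and a periodic grid $\Delta$, a single interpolation is the following problem.

**PROGRAM P$(\Delta,w)$.**

$$\begin{aligned}&\text{Minimize}\quad \int_0^1 s^{(m)}(x)^2\,dx\quad\text{over the 1-periodic } s\in H^m_{\rm loc}\\ &\text{subject to}\quad s=w\ \text{ on }\Delta,\qquad s''\ge -K.\end{aligned}\tag{1.1}$$

Thus $s+Kx^2/2$ is a convex interpolant. For $m=2$ the objective is the curvature by which Dietze and Schmidt [4] select a shape preserving cubic spline, which they compute from an unconstrained dual program. Their convex program has fixed knots and may be infeasible. We therefore admit the whole Sobolev space, as in [8, 11].

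What does this selection achieve, beyond one well shaped curve? A demanding test is the computation of solutions with shocks. There the interpolation is repeated about $1/h$ times on grids of width $h$. The constraint has to suppress oscillations at the shocks, and its accumulated effect must not spoil the accuracy elsewhere. We prove that Program P does both, for every $m$.

Consider

$$U_t=H(U_x),\qquad U(\cdot,0)=U_0,\tag{1.2}$$

under the standing assumptions

$$H,U_0\in C^\infty(\mathbb R),\qquad H''>0,\qquad U_0\text{ is 1-periodic},\qquad U_0''>-K.\tag{1.3}$$

If $U$ is the viscosity solution, then $u=-U_x$ is the entropy solution of the conservation law with the convex flux $H(-u)$. It develops shocks unless $U_0$ is constant.

We alternate a step of length $\tau=\nu h$ along characteristics with the exact solution of Program P, on staggered uniform grids. For every sufficiently small fixed $\nu$, the resulting functions $s_k$ converge to $U$ on bounded time intervals, and their derivatives show no Gibbs phenomenon (Theorem 7). The main result, Theorem 9, is that

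$$|s_k(x)-U(x,k\tau)|+|s_k'(x)-U_x(x,k\tau)|\le Ch^{2m-1}\tag{1.4}$$

on every compact set which avoids the closure of the shocks. This is the full formal order of the scheme, and it is 3 for the curvature used in [4]. Nothing is assumed about the number, strength, or interaction of the shocks, or about the computed solution.

One-sided bounds such as $s''\ge-K$ are a known means of enforcing convergence; see [2, 10, 13, 16]. That theory bounds the local error of the derivative by $O(h^{1/3})$, and Theorem 7 is an application of it. First order away from shocks is obtained in [17]. For filtered or limited high order schemes such as [1, 18], the rates proved for nonsmooth solutions do not exceed those of monotone schemes.

Full order for smooth solutions and smooth difference operators is due to Strang [15]. Kashiwabara and Takemura [9] use the minimum property of ordinary cubic splines to treat linear advection. Both ideas enter Proposition 8. Staggering is used as in [12].

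Closest to (1.4) is the work of Engquist and Sjögreen [6]. They show that a difference method which converges keeps its formal order in domains where no characteristic has passed through a shock. We share their plan of upgrading convergence to full order. In our case the constraint that guarantees convergence makes the scheme nonsmooth, and the minimization couples all nodes. The new tool is a stability theorem for Program P in exponentially weighted norms (Theorem 5), proved by estimating the dual variables. We know of no earlier schemes of arbitrarily high order for which both convergence through shocks and (1.4) have been proved without hypotheses on the computed solution.

## 2. Formulation of the Spline Scheme

Let $\mathcal K$ be the set of 1-periodic functions with $v''\ge-K$ in the sense of distributions. They satisfy $|v'|\le K/2$. Only slopes in $[-K,K]$ will occur, so $H$ may be assumed to grow superlinearly. Choose constants with

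$$|H'|\le a,\qquad 0<b_0\le H''\le b_1\qquad\text{on }[-K,K].$$

With the conjugate function $H^*$, the solution operator of (1.2) is

$$S_tv(x)=\max_\xi\{v(x+t\xi)-tH^*(\xi)\}.\tag{2.1}$$

It maps $\mathcal K$ into itself and is nonexpansive in the maximum norm.

We use the following standard facts [3, Chapter 1; 7, Chapter 3]. The $S_t$ form a semigroup. For Lipschitz $v$, the function $S_tv(x)$ is Lipschitz and solves the equation almost everywhere. If $v\in C^1$, each maximizer gives a *foot point* $y=x+t\xi$ with

$$x=X_t(y):=y-tH'(p),\qquad S_tv(x)=v(y)+t\{H(p)-pH'(p)\},\qquad p=v'(y).\tag{2.2}$$

Foot points are nondecreasing in $x$, and unique where $S_tv$ is differentiable. The point $y$ is a foot point for every point of the segment from $(y,0)$ to $(x,t)$. If $X_t$ is bi-Lipschitz, then

$$(S_tv)'(X_t(y))=v'(y).\tag{2.3}$$

Let $h=1/n$, $\tau=\nu h$, $t_k=k\tau$, and $\Delta_k=h(\mathbb Z+k/2)$. The scheme is

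$$s_0\text{ solves P}(\Delta_0,U_0),\qquad w_k=S_\tau s_k,\qquad s_{k+1}\text{ solves P}(\Delta_{k+1},w_k).\tag{2.4}$$

Only the nodal values of $w_k$ are needed. Each is found from the scalar equation in (2.2).

To study one program, apply the scaling

$$v\mapsto h^{-2}v(x_0+h\,\cdot),\qquad x_0\in\Delta.\tag{2.5}$$

The nodes become the integers, and the values of second derivatives are unchanged. Let $B_j$ be the hat function at $j$, and put

$$r=m-2,\qquad g=s''+K,\qquad d_j=w(j-1)-2w(j)+w(j+1)+K.$$

Since the $d_j$ have mean value $K$, Program P is equivalent to

**PROGRAM PG.**

$$\begin{aligned}&\text{Minimize}\quad\int_0^n (g^{(r)})^2\quad\text{over the $n$-periodic } g\in H^r_{\rm loc}\\ &\text{subject to}\quad g\ge0,\qquad \int B_jg=d_j\quad(j\in\mathbb Z).\end{aligned}\tag{2.6}$$

Write $\lambda=\sum\lambda_jB_j$ with $n$-periodic coefficients, and $z^\pm=\max\{\pm z,0\}$. For $m=2$ the dual of PG is

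**PROGRAM DG.**

$$\text{Maximize}\quad\sum_{j=1}^n\lambda_jd_j-\frac12\int_0^n(\lambda^+)^2.\tag{2.7}$$

As in [4], it has no constraints and couples only neighbouring variables. The primal solution is $g=\lambda^+$, so $s$ is a cubic $C^2$-spline with at most one additional knot per subinterval [11]. For Newton's method on such programs see [5].

**PROPOSITION 1.** *If all $d_j>0$, then PG has a unique solution $g$. There are a periodic linear spline $\lambda$ and a periodic measure $\mu\ge0$ such that $g\mu=0$ and*

$$\int g^{(r)}\varphi^{(r)}=\int\varphi\lambda+\int\varphi\,d\mu\tag{2.8}$$

*for all $\varphi\in H^r(\mathbb R)$ whose local norms decay exponentially.*

*Proof.* Add to a small positive constant suitable multiples of narrow smooth bumps at the nodes. The moment matrix of the normalized bumps tends to the identity, so this gives a smooth, strictly positive, feasible $g_0$. All feasible functions have the same mean. Hence the objective is coercive and strictly convex on them, and there is a unique solution.

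For $r\ge1$, $g_0$ is an interior point of the cone of nonnegative functions. The Lagrange multiplier rule gives (2.8) over a period, together with $g\mu=0$.

For $r=0$ we have $\sum_1^n\lambda_jd_j=\int_0^n\lambda g_0\le C\int_0^n\lambda^+-c\int_0^n\lambda^-$, so DG has a maximizer. Its stationarity conditions say that $g=\lambda^+$ is feasible. With $d\mu=\lambda^-dx$ the multiplier relations hold, and they imply that $g$ is optimal.

Periodizing $\varphi$ gives (2.8) on the line. ∎

## 3. Estimates by Means of the Dual Variables

In this section $g,\lambda,\mu$ are as in Proposition 1. Two kinds of test functions will be used. Let $(z-t,z+t)$ contain no node. Insert in (2.8) a nonnegative bump of integral one, symmetric about $z$, and integrate by parts. Then

$$\lambda(z)\le Ct^{-2r-1}\int_{z-t}^{z+t}g.\tag{3.1}$$

If $\chi$ is smooth and decays exponentially with its derivatives, then $g\mu=0$ gives

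$$\int g^{(r)}(\chi g)^{(r)}=\int\chi\lambda g.\tag{3.2}$$

We also recall that, for fixed intervals $J'\subset J$,

$$\|g\|_{H^r(J)}\le C\big(\|g^{(r)}\|_{L^2(J)}+\|g\|_{L^1(J')}\big).\tag{3.3}$$

First, a minimizer cannot concentrate in the middle of a subinterval.

**PROPOSITION 2.** *With $C$ depending only on $r$,*

$$\int_0^1g\le C\Big(\int_0^{1/4}g+\int_{3/4}^1g\Big).\tag{3.4}$$

*Proof.* Let $M$ be the left side and $N$ the sum in parentheses. Apply (3.1) at $z=1/16$ and $z=15/16$, with $t=1/16$. Since $\lambda$ is affine on $[0,1]$, we get $\lambda\le CN$ on $[1/16,15/16]$. For $r=0$ this proves (3.4).

For $r\ge1$ put $E(\alpha)=\int_\alpha^{1-\alpha}(g^{(r)})^2$. Let $1/16\le\alpha<\alpha+t\le1/8$. Use (3.2) with a cutoff $0\le\chi\le1$ which equals one on $[\alpha+t,1-\alpha-t]$, is supported in $[\alpha,1-\alpha]$, and satisfies $|\chi^{(l)}|\le Ct^{-l}$. On each of the two transition intervals, for $l<r$ and any $\theta>0$,

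$$t^{l-r}\|g^{(l)}\|_{L^2}\le\theta\|g^{(r)}\|_{L^2}+C_\theta t^{-r-1/2}N.$$

Leibniz's rule and Young's inequality therefore give

$$E(\alpha+t)\le2^{-2r-2}E(\alpha)+Ct^{-2r-1}N^2+CNM.$$

Iterating along $\alpha_i=(1+2^{-i})/16$ and using $N\le M$, we find $E(1/8)\le CNM$. Now (3.3), with $J=[1/8,7/8]$ and $J'=[1/8,1/4]$, yields $M\le CN+C\sqrt{NM}$. This implies (3.4). ∎

The data are called *$\Gamma$-balanced* if

$$0<d_j\le\Gamma(d_{j-1}+d_{j+1})\qquad(j\in\mathbb Z).\tag{3.5}$$

This excludes an isolated kink at a node, but it allows arbitrarily large ratios $d_j/d_{j+1}$. For the rest of the section, constants may also depend on $\Gamma$. They do not depend on the period.

**PROPOSITION 3.** *There is $\sigma=\sigma(r,\Gamma)>0$ such that, for $\Gamma$-balanced data and $M_j^2=\sum_ie^{-\sigma|i-j|}d_i^2$,*

$$\|g\|_{H^r(j-1,j+1)}^2+\|g\|_{L^\infty(j-1,j+1)}^2+|\lambda_j|d_j\le CM_j^2.\tag{3.6}$$

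*Proof.* For $0<\theta\le1/4$, inequality (3.1) with $z=i\pm\theta$ and $t=\theta$ gives $(1-\theta)\lambda_i+\theta\lambda_{i\pm1}\le C_\theta d_i$. Hence

$$\lambda_i^+\le2\theta\min\{\lambda_{i-1}^-,\lambda_{i+1}^-\}+C_\theta d_i.$$

By (3.5),

$$\lambda_i^+y\le2\theta\Gamma(\lambda_{i-1}^-d_{i-1}+\lambda_{i+1}^-d_{i+1})+C_\theta d_iy\qquad(0\le y\le d_i).\tag{3.7}$$

Take $\chi(x)=1/\cosh(\sigma(x-j))$ with $\sigma\le1$, so that $|\chi^{(l)}|\le C_l\sigma\chi$ for $l\ge1$. Put

$$\Lambda=\sum\chi(i)|\lambda_i|d_i,\qquad N=\sum\chi(i)d_i^2,\qquad E=\int\chi\,(g^{(r)})^2.$$

Summing (3.7) with $y=d_i$ and a small fixed $\theta$ gives $\sum\chi(i)\lambda_i^+d_i\le\Lambda/4+CN$. On the support of $B_i$ we have $|\chi-\chi(i)|\le C\sigma\chi(i)$. Since $\lambda_i=2\lambda_i^+-|\lambda_i|$, it follows that

$$\int\chi\lambda g\le\sum\chi(i)\lambda_id_i+C\sigma\Lambda\le-\tfrac12\Lambda+C\sigma\Lambda+CN.$$

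By (3.3) on each subinterval, the left side of (3.2) is at least $E-C\sigma(E+N)$. These constants are independent of $\sigma$. For small $\sigma$ we conclude that $E+\Lambda\le CN\le CM_j^2$. With (3.3) and Sobolev's inequality this proves (3.6), except for the maximum norm when $r=0$.

In that case let $\lambda_j>0$, and choose $i=j\pm1$ with $d_j\le2\Gamma d_i$. From $j$ towards $i$ we have $g\ge\lambda_j/2$ over a distance $\lambda_j/(2\lambda_j+2\lambda_i^-)\le1/2$. Thus

$$\lambda_j^2\le8d_j(\lambda_j+\lambda_i^-)\le8\lambda_jd_j+16\Gamma\lambda_i^-d_i\le CM_j^2.$$

Since $g=\lambda^+$ and neighbouring $M_j$ are comparable, the bound follows. ∎

The multiplier $\lambda_j$ may be very large where $d_j$ is small. The next statement takes the place of a bound for it.

**PROPOSITION 4.** *For every $\eta>0$ there is $C_\eta$ such that, for $\Gamma$-balanced data,*

$$|\lambda_j|\beta\le\eta M_j^2+C_\eta\beta^2\qquad(0\le\beta\le3d_j).\tag{3.8}$$

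*Proof.* If $d_j\ge\kappa M_j$ with a fixed $\kappa>0$, then $|\lambda_j|\le CM_j/\kappa$ by (3.6), and Young's inequality applies. It is therefore enough to show that $|\lambda_j|d_j/M_j^2\to0$ uniformly as $d_j/M_j\to0$.

By translation and homogeneity, consider a sequence of programs with $j=0$, $M_0=1$, and $d_0\to0$. From (3.6) and (3.7),

$$\lambda_i^+y\le C\theta+C_\theta y\qquad(|i|\le2,\ 0\le y\le d_i,\ 0<\theta\le1/4).\tag{3.9}$$

In particular $\lambda_0^+d_0\to0$, so we may assume $\lambda_0<0$. Every subsequence has a further subsequence along which $g$ converges weakly in $H^r(-2,2)$, say to $g_\infty$. Since $g\ge0$ and $d_0\to0$, the limit vanishes on $[-1,1]$.

For $0<t<1$ let $0\le\chi\le1$ equal one on $[-1,1]$, be supported in $[-1-t,1+t]$, and satisfy $|\chi^{(l)}|\le Ct^{-l}$. Apply (3.2), and then (3.9) with $y=\int\chi B_ig$ for $i\ne0$. This gives

$$|\lambda_0|d_0\le-\int g^{(r)}(\chi g)^{(r)}+C\theta+C_\theta\int\chi g.$$

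The form $\int g^{(r)}(\chi g)^{(r)}$ is weakly lower semicontinuous, because its leading term is nonnegative and its other terms are weakly continuous. So $\limsup|\lambda_0|d_0$ is at most the right side with $g_\infty$ in place of $g$.

As $t\to0$, we have $\chi g_\infty\to0$ in $H^r$. Indeed, for $l\le r$,

$$t^{l-r}\|g_\infty^{(l)}\|_{L^2(1,1+t)}\le\|g_\infty^{(r)}\|_{L^2(1,1+t)}\to0,$$

and likewise at $-1$. Hence $\limsup|\lambda_0|d_0\le C\theta$, with $\theta$ arbitrarily small. ∎

## 4. Weighted Stability of Convex Interpolation

We now compare Program P with ordinary interpolation by $C^{2m-2}$-splines of degree $2m-1$. Let $\Delta$ be a uniform grid of width $h$, let $D=h\,d/dx$, and let $A\ge1$ and $0<\varepsilon\le1$. Assume the following.

(a) The function $w\in H^m_{\rm loc}$ is 1-periodic, its data are $\Gamma$-balanced, and $s$ solves P$(\Delta,w)$.

(b) The function $\tilde w\in H^m_{\rm loc}$ and its ordinary spline interpolant $\tilde s$ have 1-periodic derivatives, and

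$$\tilde s''+K\ge1/A,\qquad|\tilde s^{(m)}|\le A,\qquad|\tilde w''-\tilde s''|\le w''+K.$$

(c) The weight $\omega>0$ is smooth and decays exponentially, and $|D^l\omega|\le A\varepsilon\omega$ for $1\le l\le m$.

Define

$$\|v\|_\omega^2=\int_{\mathbb R}\omega v^2,\qquad\Psi(v)=\|D^mv\|_\omega^2+\varepsilon^4\|v\|_\omega^2.\tag{4.1}$$

The usual interpolation inequality on each subinterval gives

$$\sum_{l\le m}\|D^lv\|_\omega^2\le C\big(\|D^mv\|_\omega^2+\|v\|_\omega^2\big).\tag{4.2}$$

Here and below in this section, $C$ depends only on $m,K,\Gamma,A$. Let $0<\eta\le1$, and suppose that $h\le\varepsilon^2$ and $A\varepsilon\le\sigma/4$.

Apply the scaling (2.5). It turns $D$ into $d/dx$ and multiplies $\Psi$ by a constant. Put

$$e=s-\tilde s,\qquad Z=(w-s)-(\tilde w-\tilde s),\qquad\tilde g=\tilde s''+K,\qquad q=e''=g-\tilde g.$$

Then $\tilde\lambda=(-1)^r\tilde g^{(2r)}$ is a linear spline. By (b) and the equivalence of norms for polynomials,

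$$|\tilde g^{(r)}|+|\tilde\lambda|\le Ch^r.\tag{4.3}$$

The function $Z$ vanishes at all nodes. Thus $\int B_jZ''=0$, and Rolle's theorem gives

$$\sum_{l\le m}\|Z^{(l)}\|_\omega\le C\|Z^{(m)}\|_\omega.\tag{4.4}$$

We have $Z''=(w''+K)-g-(\tilde w''-\tilde s'')$. By (b), $Z''\ge0$ holds $\mu$-almost everywhere, and

$$\beta_j:=\int B_j|Z''|\le3d_j.$$

Now test (2.8) with $\omega Z''$ and subtract the corresponding identity for $\tilde g$. The term containing $\mu$ is nonnegative, so

$$\begin{aligned}\int q^{(r)}(\omega Z'')^{(r)}&\ge\sum_j(\lambda_j-\tilde\lambda_j)\int(\omega-\omega(j))B_jZ''\\ &\ge-C\varepsilon\sum_j\omega(j)|\lambda_j-\tilde\lambda_j|\beta_j.\end{aligned}\tag{4.5}$$

We claim that

$$|\lambda_j-\tilde\lambda_j|\beta_j\le C\eta P_j^2+C_\eta\beta_j^2,\tag{4.6}$$

where

$$P_j^2=\int e^{-\sigma|x-j|/2}(q^{(r)})^2dx+h^2\|q\|_{H^r(j,j+1)}^2.$$

There are two cases. In the first, $\mu$ vanishes on an open interval of length $1/(r+2)$ in $(j,j+1)$. There $q$ is a polynomial with $(-1)^rq^{(2r)}=\lambda-\tilde\lambda$. Since the right side is affine on $[j,j+1]$,

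$$|\lambda_j-\tilde\lambda_j|\le C\|q^{(r)}\|_{L^2(j,j+1)}\le CP_j.$$

Young's inequality gives (4.6).

In the second case there is no such interval. We show that then

$$M_j^2\le C\int e^{-\sigma|x-j|/2}(g^{(r)})^2dx,\qquad\|q\|_{H^r(j,j+1)}\ge1/C.\tag{4.7}$$

For $r=0$ the first inequality is immediate. Moreover, the affine function $\lambda$ is negative on at least half of $(j,j+1)$, and there $|q|=\tilde g\ge1/A$.

For $r\ge1$, the continuous function $g$ vanishes on the support of $\mu$, so it has at least $r$ zeros in $(j,j+1)$. At such a zero $|q|\ge1/A$, which gives the second inequality. By Rolle's theorem each of $g,\dots,g^{(r-1)}$ has a zero in this subinterval. Repeated integration gives

$$d_i^2\le C(2+|i-j|)^{2r}\int_{|x-j|\le|i-j|+1}(g^{(r)})^2,$$

and summation gives the first inequality.

From (4.3) and (4.7) we get $M_j+|\tilde\lambda_j|\le C(P_j+h^r)$ and $h^r\le CP_j$. The last bound uses the first term of $P_j^2$ if $r=0$, and the second if $r\ge1$. Proposition 4 now proves (4.6) in this case too.

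Because $|\omega'|\le\sigma\omega/4$ and $h^2\le\varepsilon^4$, inequalities (4.2) and (4.4) give

$$\sum\omega(j)P_j^2\le C\Psi(e),\qquad\sum\omega(j)\beta_j^2\le C\|Z^{(m)}\|_\omega^2.$$

The left side of (4.5) differs from $\int\omega e^{(m)}Z^{(m)}$ by at most $C\varepsilon\|e^{(m)}\|_\omega\|Z^{(m)}\|_\omega$. Consequently

$$\int\omega e^{(m)}Z^{(m)}\ge-C\eta\varepsilon\Psi(e)-C_\eta\varepsilon\|Z^{(m)}\|_\omega^2.$$

In addition, $2\varepsilon^4|\int\omega eZ|\le\varepsilon^2\Psi(e)+C\varepsilon^2\|Z^{(m)}\|_\omega^2$. Expanding the quadratic form, we arrive at

$$\Psi(e+Z)\ge(1-C\eta\varepsilon-\varepsilon^2)\Psi(e)+(1-C_\eta\varepsilon)\|Z^{(m)}\|_\omega^2.$$

Here $e+Z=w-\tilde w$, and $C$ is independent of $\eta$. Taking $\varepsilon$ small and renaming $\eta$, we have proved the following.

**THEOREM 5.** *For every $\eta>0$ there is $\varepsilon_0=\varepsilon_0(\eta,m,K,\Gamma,A)\in(0,1]$ with this property. If* (a), (b), (c) *hold with $\varepsilon\le\varepsilon_0$ and $h\le\varepsilon^2$, then*

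$$\Psi(s-\tilde s)\le(1+\eta\varepsilon)\,\Psi(w-\tilde w).\tag{4.8}$$

It matters that $\eta$ is arbitrarily small. A factor $1+C\varepsilon$ would allow a disturbance to cross a fixed number of subintervals per step, and so to invade the smooth region.

## 5. Convergence in the Presence of Shocks

The staggering makes the data balanced, because each new node lies in the middle of an old subinterval.

**PROPOSITION 6.** *Assume* (1.3). *There are $\Gamma$ and $\nu_0>0$, depending only on $m,H,K$, such that for $0<\nu\le\nu_0$ and small $h$ all programs in* (2.4) *have $\Gamma$-balanced data. In every step and for $0\le t\le\tau$,*

$$\tfrac12\le X_t'\le\tfrac32,\qquad|X_t(y)-y|\le h/8,\qquad w_k''+K\ge\tfrac23K^2b_0\tau,\tag{5.1}$$

*and $w_k\in H^m_{\rm loc}$.*

*Proof.* The constant $\Gamma\ge1$ will be found below, independently of $\nu$. The initial data are 1-balanced for small $h$, since $U_0''+K$ is continuous and positive.

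Suppose that the data of $s=s_k$ are $\Gamma$-balanced. Their sum over a period is $K/h$. Hence $M_j\le CK/h$, and Proposition 3 gives $|s''|\le C_1K/h$ with $C_1=C_1(m,\Gamma)\ge1$. Require

$$\nu_0a\le\tfrac18,\qquad\nu_0b_1C_1K\le\tfrac12.\tag{5.2}$$

The first two statements of (5.1) follow from (2.2), and $w_k\in H^m_{\rm loc}$ follows from (2.3). Differentiating (2.3) gives

$$G:=\big(w_k''\circ X_\tau+K\big)X_\tau'=\big(1-K\tau H''(s')\big)(s''+K)+K^2\tau H''(s').$$

This proves the third statement. It also shows that $G$ is comparable to $s''+K+K^2\tau$, with constants depending only on $b_0,b_1$. So $G$ satisfies (3.4) on each old subinterval.

Measure lengths in units of $h$ and put a new node at the origin. The new data are $d_i=\int B_i(X_\tau(y))G(y)\,dy$. For $1/4\le|y|\le9/8$ we have $(B_{-1}+B_1)(X_\tau(y))\ge1/8$. Applying (3.4) on the old subinterval $[-1/2,1/2]$, we obtain

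$$0<d_0\le\int_{|y|\le9/8}G\le C\int_{1/4\le|y|\le9/8}G\le8C(d_{-1}+d_1).$$

This $C$ depends only on $m,b_0,b_1$. Take $\Gamma=\max\{1,8C\}$, and then choose $\nu_0$ by (5.2). ∎

The global error is now estimated by the method of [10, 13, 16]. Let $W_1,W_2$ be solutions with values in $\mathcal K$. Their difference $e$ satisfies $e_t=be_x$ almost everywhere, where

$$b=\int_0^1H'\big(\theta W_{1,x}+(1-\theta)W_{2,x}\big)\,d\theta,\qquad b_x\ge-b_1K.$$

Hence $\frac d{dt}\int_0^1|e|=\int_0^1b|e|_x\le b_1K\int_0^1|e|$. In each interpolation $w-s$ vanishes at the nodes, so

$$\|w-s\|_{L^1(0,1)}\le h^2\|(w''+K)-(s''+K)\|_{L^1(0,1)}\le2Kh^2.$$

After at most $1+T/(\nu h)$ interpolations, the $L^1$ error is therefore $O(h)$.

Next let $\rho=h^{1/3}$. The quantity

$$L(v)=4\rho^{-2}\int_x^{x+\rho/2}\{v(z+\rho/2)-v(z)\}\,dz$$

is a weighted mean of $v'$ over $[x,x+\rho]$. For $v\in\mathcal K$ it lies between $v'(x)-K\rho$ and $v'(x+\rho)+K\rho$. The $L^1$ bound gives $|L(s_k)-L(U(\cdot,t_k))|\le Ch\rho^{-2}=C\rho$. The same argument applies on $[x-\rho,x]$. This proves

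**THEOREM 7.** *Assume* (1.3), *and fix $0<\nu\le\nu_0$ and $T>0$. For small $h$, all $t_k\le T$, and all $x$,*

$$\|s_k-U(\cdot,t_k)\|_{L^1(0,1)}\le Ch,\tag{5.3}$$

$$U_x(x-h^{1/3},t_k)-Ch^{1/3}\le s_k'(x)\le U_x(x+h^{1/3},t_k)+Ch^{1/3}.\tag{5.4}$$

*At a shock either one-sided derivative may be taken.*

## 6. The Order of Convergence away from Shocks

We shall compare (2.4) with the unconstrained scheme for a problem without shocks. An energy identity for one time step is needed twice.

Let $W,\tilde W$ be two solutions with slopes in $[-K,K]$ and with $1/2\le X_t'\le3/2$. Suppose that the $x$-derivatives of $\tilde W$ of orders $1,\dots,m+1$ are bounded independently of $h$. Put $e=W-\tilde W$. For $l=0$ and $l=m$, the function $z=e^{(l)}$ satisfies $z_t-H'(W_x)z_x=F_l$. Here $|F_0|\le Ce_x^2$. By the chain rule, $F_m$ is a finite sum of terms

$$c\,e^{(l_1)}\cdots e^{(l_p)},\qquad p\ge1,\quad m\ge l_1\ge\dots\ge l_p\ge1,\quad\sum(l_i-1)\le m,\tag{6.1}$$

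with bounded coefficients $c$. All factors after the first have order at most $m'=\max\{2,m-1\}$. For a weight $\omega(x,t)$,

$$\frac d{dt}\int\omega z^2=\int\big\{\omega_t-(\omega H'(W_x))_x\big\}z^2+2\int\omega zF_l.\tag{6.2}$$

This computation is made for mollified initial functions. The inequalities drawn from it pass to the limit by weak lower semicontinuity.

Bounds on derivatives persist during a step. Indeed, by (2.3), $D^lW_x$ at $X_t(y)$ is a polynomial without constant term in the initial values of $DW_x,\dots,D^lW_x$ at $y$. Its coefficients are bounded, and the highest derivative enters linearly. The same holds with $d/dx$ in place of $D$.

Let $I_k$ denote ordinary spline interpolation of degree $2m-1$ on $\Delta_k$. Its cardinal function $\ell$ decays exponentially, and it reproduces polynomials of that degree [14]. Hence

$$\|(I_kv-v)^{(l)}\|_\infty\le Ch^{2m-l}\|v^{(2m)}\|_\infty\qquad(0\le l<2m).\tag{6.3}$$

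**PROPOSITION 8.** *Let $V$ be a $C^\infty$ solution of $V_t=H(V_x)$ from time $0$ to a time beyond $T_1$. Let $V_x$ be 1-periodic, $|V_x|<K$, and $\nu a\le1/8$. Define*

$$\tilde s_0=I_0V(\cdot,0),\qquad\tilde w_k=S_\tau\tilde s_k,\qquad\tilde s_{k+1}=I_{k+1}\tilde w_k.$$

*Then, for small $h$ and $t_k\le T_1$,*

$$\|(\tilde s_k-V(\cdot,t_k))^{(l)}\|_\infty\le Ch^{2m-\max\{l,1\}}\qquad(0\le l<2m).\tag{6.4}$$

*Proof.* We use Strang's expansion [15]. Let $v$ be smooth with periodic derivative. Its interpolant on $x+h(\mathbb Z+\frac12)$ has at $x+h\xi$ the value $v(x)+hG(\xi,x,h)$, where

$$G=\sum_{i\in\mathbb Z+1/2}\ell(\xi-i)\,\frac{v(x+ih)-v(x)}h.$$

The function $G$ is smooth for $|\xi|<1/2$, including at $h=0$, where it equals $\xi v'(x)$. The foot point of $x$ solves $\xi=\nu H'(G_\xi)$. At $h=0$ the solution has $|\xi|\le1/8$ if $|v'|\le K$, and by the implicit function theorem it is smooth in $(x,h)$. So one step replaces $v(x)$ by $v(x)+\tau\Phi_h[v](x)$, where $\Phi_h[v]$ is smooth in $(x,h)$ and in any parameters of $v$. By (2.2), $\Phi_0[v]=H(v')$.

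The residual

$$R[V]=\tau^{-1}\{V(x,t+\tau)-V(x,t)\}-\Phi_h[V(\cdot,t)](x)$$

is thus smooth in $(x,t,h)$. It is $O(h^{2m-1})$, by (6.3) and the nonexpansiveness of $S_\tau$. A leading term $h^lf(x,t)$ of the residual is removed by adding $h^lv$, where $v$ is the periodic solution of

$$v_t-H'(V_x)v_x=-f,\qquad v(\cdot,0)=0.$$

Finitely many such corrections give a function $V^h$ with the same initial values as $V$, with $R[V^h]=O(h^{4m})$, and with $V^h-V=O(h^{2m-1})$ in every $C^l$ norm.

Put $v_k=I_kV^h(\cdot,t_k)$. By (6.3), these splines satisfy (6.4). Use the periodic norm $\|v\|_*^2=\int_0^1\{v^2+(v^{(m)})^2\}$. The spline $I_{k+1}S_\tau v_k-v_{k+1}$ has nodal values $O(\tau h^{4m})$, so its norm is $O(\tau h^{3m})$.

The minimum property of splines gives $\|(I_kv)^{(m)}\|_{L^2}\le\|v^{(m)}\|_{L^2}$ and $\|I_kv-v\|_{L^2}\le Ch^m\|v^{(m)}\|_{L^2}$. Hence $\|I_kv\|_*\le(1+C\tau)\|v\|_*$.

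Suppose that $\|\tilde s_k-v_k\|_*\le h^{3m-1/2}$. By inverse inequalities, the derivatives of $\tilde s_k-v_k$ of orders $0,\dots,2m-1$ are $O(h^{2m})$. Since $2m-1\ge m+1$, both splines evolve with bounded derivatives up to order $m+1$. Formula (6.2), over a period and with $\omega=1$, gives

$$\|S_\tau\tilde s_k-S_\tau v_k\|_*\le(1+C\tau)\|\tilde s_k-v_k\|_*.$$

Therefore

$$\|\tilde s_{k+1}-v_{k+1}\|_*\le(1+C\tau)\|\tilde s_k-v_k\|_*+C\tau h^{3m}.$$

As $\tilde s_0=v_0$, the norms stay below $Ch^{3m}$. For small $h$ this closes the induction and proves (6.4). ∎

Let $\Sigma$ be the closure of the set of points of $\mathbb R\times(0,\infty)$ at which $U$ is not differentiable. Fix $(x_0,t^*)\notin\Sigma$ with $t^*\ge0$. We prove (1.4) near this point in four steps.

*A problem without shocks.* Choose a small interval about $x_0$, and then $T_2>t^*$ very close to $t^*$. At time $T_2$ the points of this interval have unique foot points, which depend on them continuously and strictly increasingly. Since speeds are bounded by $a$, one of the corresponding segments passes through $(x_0,t^*)$, and its foot point $y_0$ is interior to the interval of foot points.

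Near $y_0$ the map $X_{T_2}$ for $U_0$ is increasing, so $T_2H''(U_0')U_0''\le1$ there. Fix $T_1\in(t^*,T_2)$. Then $T_1H''(U_0')U_0''<1$ near $y_0$.

Define $V_0$ to agree with $U_0$ on a small interval $Y$ about $y_0$ and to satisfy $V_0''=\chi U_0''-c\psi$. Here $\chi$ is a periodic cutoff with values in $[0,1]$, equal to one on $Y$. The function $\psi$ is a fixed periodic bump away from $y_0$, and $c$ makes the mean of $V_0''$ zero. As the support of $\chi$ shrinks, $c\to0$ and $V_0'\to U_0'(y_0)$ uniformly. Thus we can arrange

$$|V_0'|<K,\qquad V_0''>-K,\qquad T_1H''(V_0')V_0''<1\qquad\text{on }\mathbb R.$$

The solution $V=S_tV_0$ is smooth beyond time $T_1$, and $V_{xx}>-K$ by (2.3). For $Y'\subset Y$, let $\Omega(Y')$ be the strip swept out up to time $T_1$ by the characteristics from $Y'$. By (2.2), $V=U$ on $\Omega(Y)$.

Take $\tilde s_k,\tilde w_k$ from Proposition 8. By (6.4) and the derivative of (2.3), both $\tilde w_k''$ and $\tilde s_{k+1}''$ equal $V_{xx}(\cdot,t_{k+1})+O(h^2)$. In view of (5.1), for small $h$,

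$$|\tilde w_k''-\tilde s_{k+1}''|\le Ch^2\le w_k''+K.$$

So (a) and (b) of Section 4 hold at every step, with a fixed $A$. They also hold for the initial pair $w=U_0$, $\tilde w=V_0$.

*The weight.* Choose intervals $Y_1\Subset Y_2\Subset Y$ about $y_0$. Let $\phi_0\ge0$ be smooth, zero on $Y_1$, at least 2 outside $Y_2$, and equal to $|y|$ for large $|y|$. Let $\phi(x,t)$ be its extension which is constant along the characteristics of $V$, and put

$$\omega=\exp(-\varepsilon\phi/h).$$

Then $\omega_t=H'(V_x)\omega_x$. After enlarging $A$, condition (c) holds with $A$ independent of $\varepsilon$ and $h$. Set

$$\eta=\min\{1,\nu/(4T_1)\},$$

and fix $\varepsilon=\varepsilon_0$ according to Theorem 5. From now on $h$ is small in terms of these choices.

*One time step.* Let $W,\tilde W$ start from $s_k,\tilde s_k$ at time $t_k$, and put $e=W-\tilde W$. By (5.4), $|s_k'-V_x|\le Ch^{1/3}$ on a fixed strip between $\Omega(Y_2)$ and $\Omega(Y)$. The data of $s_k$ therefore satisfy $d_j\le Ch^{-2/3}$ there, while $d_j\le K/h$ everywhere. It follows that $M_j\le Ch^{-2/3}$ near $\Omega(Y_2)$. Proposition 3, Sobolev's inequality, and the persistence of derivative bounds give, on $\Omega(Y_2)$,

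$$|W_x-V_x|+h|W_{xx}|\le Ch^{1/3},\qquad h^{l-1}|e^{(l)}|\le Ch^{1/3}\quad(1\le l\le m').\tag{6.5}$$

In (6.1), keep the first factor and bound the others by (6.5). The condition $\sum(l_i-1)\le m$ shows that, on $\Omega(Y_2)$,

$$|F_0|+h^m|F_m|\le Ch^{-2/3}\sum_{l=1}^m|D^le|.$$

On the same strip,

$$\big|\omega_t-(\omega H'(W_x))_x\big|\le|H'(V_x)-H'(W_x)|\,|\omega_x|+b_1|W_{xx}|\omega\le Ch^{-2/3}\omega.$$

Outside the strip we use Proposition 3 with $M_j\le C/h$. The derivatives of $e$ of orders $1,\dots,m'$ are bounded by powers of $1/h$, and so is the $L^2$ norm of $e^{(m)}$ over a period. Also $|e|\le C(1+|x|)$. Since $\phi\ge2$ there and $\phi$ grows linearly, this region contributes at most $\exp(-\varepsilon/h)$ to the derivative of $\Psi(e)$. By (6.2) and (4.2),

$$\frac d{dt}\Psi(e)\le C\varepsilon^{-4}h^{-2/3}\Psi(e)+\exp(-\varepsilon/h).$$

Let $\Psi_k$ be (4.1) with the weight at time $t_k$. Because $\tau h^{-2/3}\to0$, integration gives, for small $h$,

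$$\Psi_{k+1}(w_k-\tilde w_k)\le(1+\eta\varepsilon)\Psi_k(s_k-\tilde s_k)+\exp(-\varepsilon/h).\tag{6.6}$$

*Iteration.* Since $U_0=V_0$ on $Y$, we have $\Psi_0(U_0-V_0)\le\exp(-\varepsilon/h)$. Apply (4.8) and (6.6) alternately. For $k\le T_1/(\nu h)$, the choice of $\eta$ yields

$$\Psi_k(s_k-\tilde s_k)\le2(k+1)\exp\Big(2\eta\varepsilon k-\frac\varepsilon h\Big)\le\frac Ch\exp\Big(-\frac\varepsilon{2h}\Big).\tag{6.7}$$

On $\Omega(Y_1)$ the weight equals one. By (4.2) and Sobolev's inequality, $s_k-\tilde s_k$ and its first derivative are exponentially small there. Since $V=U$ on this strip, (6.4) gives (1.4) on $\Omega(Y_1)$.

This strip is a neighbourhood of $(x_0,t^*)$ in the half plane $t\ge0$. A compact set disjoint from $\Sigma$ is covered by finitely many such strips. We have thus proved the main result.

**THEOREM 9.** *Let $m\ge2$, assume* (1.3), *and fix $0<\nu\le\nu_0(m,H,K)$. Let $Q\subset\mathbb R\times[0,\infty)$ be compact and disjoint from $\Sigma$. Then there are $C$ and $h_0>0$ such that the scheme* (2.4) *satisfies*

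$$|s_k(x)-U(x,t_k)|+|s_k'(x)-U_x(x,t_k)|\le Ch^{2m-1}$$

*for all $h=1/n\le h_0$ and all $(x,t_k)\in Q$.*

The result carries over to $u_t+f(u)_x=0$ with $f\in C^\infty$, $f''>0$, and smooth periodic initial values. After shifting $u$ to have mean zero, take $H(p)=f(-p)$ and $u_k=-s_k'$. Interpolation of the primitive means conservation of cell averages. So (2.4) becomes a conservative staggered scheme, whose reconstruction minimizes $\int(u_k^{(m-1)})^2$ subject to $u_k'\le K$. It converges to the entropy solution by Theorem 7. By Theorem 9 its error is $O(h^{2m-1})$, locally uniformly outside $\Sigma$.

We have not computed $\nu_0$ or estimated how $C$ grows as $Q$ approaches $\Sigma$. For $m=2$ each interpolation is the finite dimensional Program DG. For $m\ge3$ it is a convex program in a Sobolev space, and the effect of solving it only approximately is not treated here.
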